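# Diffusion models for arbitrary distributions: Exact tail constants and Wasserstein errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion samplers start from white noise at a finite time horizon. For Gaussian data, the formulas of Pierret and Galerne imply that this caps the variance of the samples, however large the variance of the data. We ask whether such a cap holds for all data when the score is exact. Our first contribution is to prove that the generated distribution always has Gaussian tails, and to compute the optimal constant at every noise level. This constant is the same for all samplers between the probability flow ODE and the backward SDE. It is four times the Gaussian cap of the ODE, and it increases strictly beyond the SDE. Our second contribution concerns power-law data, for which we locate the radius where the generated tail is cut off. For sufficiently heavy tails, this gives the exact asymptotics of the Wasserstein initialization error. In contrast with the Gaussian case, they are the same for the SDE and the ODE.

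## 1. Introduction

A diffusion model reverses a noising process, either with a stochastic differential equation (SDE) or with the probability flow ODE (Song et al., 2021). The reversal should start from the noised data, but in practice it starts from white noise. The resulting *initialization error* remains even with a perfect score and a perfect solver.

Pierret and Galerne (2025) computed this error for Gaussian data and proved that it is smaller for the SDE than for the ODE. Their formulas have a further consequence. Let $e^{-B_T}$ be the factor by which the forward process shrinks the data. As the variance of the data tends to infinity, the variance of the samples tends to $e^{2B_T}$ for the ODE and to $2e^{2B_T}-1$ for the SDE.

Is this saturation due to the Gaussian data or to the sampler? The variance itself has no universal cap, since two equally weighted points $\pm x$ are reproduced exactly by symmetry. The question is therefore about tails: **how heavy a tail can an exact diffusion sampler produce from white noise?** Gaussian concentration does not answer it, because the exact sampler need not be a Lipschitz, or even continuous, function of the noise.

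Our contributions are the following.

- **Without any assumption on the data**, we prove a nonasymptotic Gaussian tail bound for the samples, in every dimension and at every noise level.
- We show that its constant is always attained. The worst case differs from the Gaussian prediction and changes regime exactly at the usual SDE (Table 1).
- For power-law data, we find the limiting shape of the generated tail and, for an explicit range of tail indices, the exact asymptotic Wasserstein error.

**Plan of the paper:** Section 2 introduces the samplers. Section 3 determines the heaviest tail that they can generate. Section 4 treats power-law data, and Section 5 discusses limitations. All proofs are in the appendices.

| Sampler | Supremum over Gaussian data | Maximum over all data |
|---|---|---|
| ODE, $\eta=0$ | $c$ | $4c$ |
| $0<\eta<1$ | $c+\eta\tau$ | $4c$ |
| SDE, $\eta=1$ | $2c-1$ | $4c$ |
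| $\eta>1$ | $c+\eta\tau$ | $\Gamma_\eta>4c$, see (4) |

*Table 1. Largest tail variance of the generated distribution at noise level $\eta$, with $c=e^{2B_T}$ and $\tau=c-1$.*

## 2. Preliminaries: Diffusion Samplers Started from White Noise

Let $p_{\rm data}$ be any probability distribution on $\mathbb R^d$ and let $\beta$ be positive and continuous. The forward process is
$$dx_t=-\beta_tx_t\,dt+\sqrt{2\beta_t}\,dw_t,\qquad x_0\sim p_{\rm data}.$$
Write $p_t$ for its marginals, $B_t=\int_0^t\beta_s\,ds$ and $\mathcal N_0=\mathcal N(0,I)$. The sampler with noise level $\eta\ge0$ (Huang et al., 2021) is
$$dy_t=\beta_{T-t}\big[y_t+(1+\eta)\nabla\log p_{T-t}(y_t)\big]dt+\sqrt{2\eta\beta_{T-t}}\,dw_t,\qquad y_0\sim\mathcal N_0. \tag{1}$$
It is the probability flow ODE for $\eta=0$ and the backward SDE for $\eta=1$.

It is convenient to use the noise variance as a clock. Set
$$c=e^{2B_T},\qquad \tau=c-1,\qquad v=e^{2B_t}-1,\qquad Y_v=e^{B_t}y_{T-t}.$$
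Let $X\sim p_{\rm data}$ and $Z\sim\mathcal N_0$ be independent. Let $\rho_v$ be the density of $X+\sqrt vZ$, and let $s_v=\nabla\log\rho_v$. Then (1) becomes
$$Y_v=Y_\tau+\frac{1+\eta}{2}\int_v^\tau s_u(Y_u)\,du+\sqrt\eta\,W_{\tau-v},\qquad 0<v\le\tau, \tag{2}$$
where $W$ is a Brownian motion independent of $Y_\tau$.

We use two probability measures for $(Y_\tau,W)$. Under $\mathbb Q$, which describes the actual sampler, $Y_\tau$ has the density $q$ of $\mathcal N(0,cI)$. Under $\mathbb P$, it has the ideal density $\rho_\tau$. Thus $d\mathbb Q/d\mathbb P=(q/\rho_\tau)(Y_\tau)$.

**Proposition 1** (The generated distribution). *Equation (2) has a unique strong solution, and $Y_0=\lim_{v\downarrow0}Y_v$ exists almost surely under both measures. Under $\mathbb P$, $Y_v\sim\rho_v$ for $v>0$ and $Y_0\sim p_{\rm data}$.*

This rests on classical time reversal (Haussmann and Pardoux, 1986). Appendix A gives a proof that needs no assumption on the data. We denote by $p_{\rm gen}$ the law of $Y_0$ under $\mathbb Q$.

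For one-dimensional data $\mathcal N(0,\lambda)$, Equation (2) is linear and $p_{\rm gen}$ is Gaussian with variance
$$\lambda+(1-\lambda)\Big(\frac{\lambda}{\lambda+\tau}\Big)^{1+\eta}. \tag{3}$$
For $\eta\in\{0,1\}$, this is Proposition 4 of Pierret and Galerne (2025). Since the drift is contracting, (3) is less than $c+\eta\tau$. It tends to this value as $\lambda\to\infty$.

## 3. Exact Tail Constants

Define the *tail variance* of a distribution $\nu$ by
$$\sigma_\infty^2(\nu)=\limsup_{r\to\infty}\frac{r^2}{-2\log\nu(|x|>r)}.$$
For a Gaussian, it is the largest eigenvalue of the covariance. It is infinite for Laplace or Student distributions.

Let $\bar\eta=\max(\eta,1)$ and $a_\pm=(\bar\eta\pm1)/(2\sqrt{\bar\eta})$. We first control the total displacement of the ideally initialized sampler (proof in Appendix B.1).

**Proposition 2** (Displacement). *For every $p_{\rm data}$, one can write*
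$$Y_0-Y_\tau=a_-W_\tau+a_+U,$$
*where $\mathbb E_{\mathbb P}|U|^{2k}\le\mathbb E|\sqrt\tau Z|^{2k}$ for all integers $k\ge0$. In particular,*
$$\mathbb E_{\mathbb P}\,e^{\theta|U|^2/2\tau}\le(1-\theta)^{-d/2},\qquad 0\le\theta<1.$$

For $\eta\le1$ we have $a_-=0$ and $a_+=1$. In every even moment, these samplers therefore move a point no farther than the forward noise does.

Our main result involves the constant
$$\Gamma_\eta=\max\Big\{\big(y+a_-w+a_+\sqrt{y^2+w^2}\big)^2\ :\ y,w\ge0,\ \ \frac{y^2}{c}+\frac{w^2}{\tau}=1\Big\}. \tag{4}$$
Since $\tau<c$, it equals $4c$ for $0\le\eta\le1$. It is strictly increasing for $\eta\ge1$. The ellipse in (4) lies between the circles of radii $\sqrt\tau$ and $\sqrt c$, and $a_+^2=1+a_-^2$, so
$$\frac{(1+\bar\eta)^2}{\bar\eta}\,\tau\ \le\ \Gamma_\eta\ \le\ \frac{(1+\bar\eta)^2}{\bar\eta}\,c=4a_+^2c. \tag{5}$$

**Proposition 3** (Gaussian tails for all data). *Let $p_{\rm data}$ be arbitrary, and let $R$ satisfy $p_{\rm data}(|x|\le R)\ge1/2$. For all $0<\theta<1$,*
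$$\int\exp\Big(\frac{\theta\,(|x|-a_+R)_+^2}{2\Gamma_\eta}\Big)\,p_{\rm gen}(dx)\ \le\ 3\,e^{R^2/2c}\Big(\frac{2}{1-\theta}\Big)^d. \tag{6}$$
*Consequently, $\sigma_\infty^2(p_{\rm gen})\le\Gamma_\eta$.*

The data enter (6) only through a median of their norm. The proof is in Appendix B.2. The next proposition, proved in Appendix B.3, shows that the constant cannot be improved.

**Proposition 4** (Optimality). *For every $d$, $T$ and $\eta$, there is a data distribution with finite moments of all orders such that $\sigma_\infty^2(p_{\rm gen})=\Gamma_\eta$.*

The two regimes have different extremal examples. For $\eta\le1$, the data have isolated modes. A mode at distance $L$ captures the sampler once $Y_\tau$ passes $L/2$, which explains the factor $4$. For $\eta>1$, each mode is preceded by a long exponential slope, along which the sampler is carried by both the drift and the noise.

**Remark.** The Gaussian prediction is exact for many common heavy-tailed laws. Suppose that $p_{\rm data}$ has a $K$-Lipschitz log-density, as a Student distribution does. Convolution preserves this property, so (2) gives
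$$|Y_0-Y_\tau-\sqrt\eta\,W_\tau|\le(1+\eta)K\tau/2.$$
Hence $\sigma_\infty^2(p_{\rm gen})=c+\eta\tau$.

**Links with related work.** Lipschitz generators are known to preserve light tails. See Jaini et al. (2020) for normalizing flows and Tam and Dunson (2025) for deep generative models, including diffusion models with finitely many steps. Those bounds depend on Lipschitz constants, which can be infinite for the exact sampler.

The loss of tails has been observed empirically and has motivated heavy-tailed noise (Pandey et al., 2025) and learned initializations (Fassina et al., 2026). Hammani and Boyer (2026) study generated tails for $\alpha$-stable noise. We know of no earlier sharp tail bound for (1) over all data distributions.

Proposition 2 is immediate for $\eta=1$. For $\eta>1$, it applies the forward–backward martingale decomposition of Lyons and Zheng (1988).

## 4. Exact Wasserstein Errors for Power-Law Data

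No finite horizon reproduces a power-law tail, by Proposition 3. We now measure what is lost as $B_T\to\infty$, with $p_{\rm data}$, $d$ and $\eta$ fixed.

**Assumption 1** (Regular variation). *For some $\alpha>0$, the law of $X/r$ given $|X|>r$ converges weakly, as $r\to\infty$, to the law of $\Pi\Theta$. Here $\Pr(\Pi>u)=u^{-\alpha}$ for $u\ge1$, and $\Theta$ is a random unit vector independent of $\Pi$.*

This is the usual definition of multivariate regular variation. It covers Student and Pareto distributions and does not require a density. Set
$$\bar F(r)=p_{\rm data}(|x|>r),\qquad r_T=\sqrt{\alpha c\log c}=e^{B_T}\sqrt{2\alpha B_T}.$$

**The cutoff radius.** At the scale $r_T$, every sampler behaves as if the data of norm larger than $r_T$ had been removed (proof in Appendix C.1).

**Proposition 5** (Shape of the generated tail). *Under Assumption 1, for every $\eta\ge0$ and $u>0$,*
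$$\frac{p_{\rm gen}(|x|>u\,r_T)}{p_{\rm data}(|x|>u\,r_T)}\ \longrightarrow\ (1-u^\alpha)_+ .$$

**The initialization error.** For $1\le p<\alpha$, let $\mathbf W_p$ be the $p$-Wasserstein distance, and define the finite constant
$$C_{\alpha,p}=\int_0^\infty\big(t^{-1/\alpha}-(1+t)^{-1/\alpha}\big)^p\,dt.$$

**Proposition 6** (Wasserstein error). *Under Assumption 1, for every $\eta\ge0$ and $1\le p<\alpha$,*
$$\mathbf W_p(p_{\rm gen},p_{\rm data})^p\ \ge\ (C_{\alpha,p}+o(1))\,r_T^p\,\bar F(r_T).$$
*If $p_{\rm data}$ is centered and $\alpha<p+2$, then*
$$\mathbf W_p(p_{\rm gen},p_{\rm data})^p\ \sim\ C_{\alpha,p}\,r_T^p\,\bar F(r_T).$$

The proof is in Appendix C.2. For example, centered data satisfying Assumption 1 with $\bar F(r)\sim Ar^{-\alpha}$ and $2<\alpha<4$ have
$$\mathbf W_2(p_{\rm gen},p_{\rm data})\sim\sqrt{A\,C_{\alpha,2}}\ \big(2\alpha B_T\,e^{2B_T}\big)^{-(\alpha-2)/4}$$
at every noise level. For Gaussian data with $\lambda\notin\{0,1\}$, Equation (3) instead gives an error of order $e^{-2(1+\eta)B_T}$. The ratio of the SDE error to the ODE error thus tends to $0$ for Gaussian data and to $1$ for these power laws.

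**Links with related work.** Exact expressions and expansions of the initialization error are available for Gaussian data (Pierret and Galerne, 2025; Hurault et al., 2026). Beyler and Bach (2025, Proposition 7) give the asymptotic distance between the two initial laws for sub-Gaussian data. For heavy-tailed data, Yu and Yu (2026) prove upper bounds in total variation, which Cherkaoui et al. (2026) use to compare initialization and training errors. Proposition 6 gives matching upper and lower bounds for the output, including the leading constant.

The radius $r_T$ is where the Gaussian and power-law tails cross. The same crossing appears in large deviations of heavy-tailed sums (Nagaev, 1979).

## 5. Discussion and Limitations

We have isolated the initialization error: the score is exact, time is continuous and the noise level is constant. Learned scores and numerical schemes may produce other tails.

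The constant $\Gamma_\eta$ is optimal, but we have not optimized the right-hand side of (6). Section 4 is asymptotic in fixed dimension. Its proofs use $\sqrt{cd}\ll r_T$, so they do not describe image-sized dimensions at the usual horizons.

For $\alpha\ge p+2$, we prove only the lower bound in Proposition 6. In that range, errors in the bulk of the distribution may exceed the error in the tail.

## 6. Conclusion

The variance cap of the Gaussian model reflects a tail cap that holds for all data. Its exact value is $4e^{2B_T}$ from the ODE to the SDE, and $\Gamma_\eta$ beyond. For power-law data, all these samplers cut the tail at the same radius. When the tail is heavy enough, this cut determines their common Wasserstein error.

## References

- Beyler, E. and Bach, F. Convergence of deterministic and stochastic diffusion-model samplers: A simple analysis in Wasserstein distance. arXiv:2508.03210, 2025.
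- Bingham, N., Goldie, C., and Teugels, J. *Regular Variation*. Cambridge University Press, 1987.
- Cherkaoui, H., Halconruy, H., and Ocello, A. Do heavy tails help diffusion? On the subtle trade-off between initialization and training. arXiv:2605.13175, 2026.
- Fassina, T., Cardoso, G., Le Corff, S., and Romary, T. Generalizing score-based generative models for heavy-tailed distributions. arXiv:2603.00772, 2026.
- Hammani, I. and Boyer, C. From global to tail convergence: Dynamics of α-stable score-based generative models. arXiv:2610.19773, 2026.
- Haussmann, U. and Pardoux, É. Time reversal of diffusions. *Annals of Probability*, 1986.
- Huang, C.-W., Lim, J. H., and Courville, A. A variational perspective on diffusion-based generative models and score matching. *NeurIPS*, 2021.
- Hurault, S., Moreau, T., and Peyré, G. Geometry-aware discretization error of diffusion models. arXiv:2605.08392, 2026.
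- Jaini, P., Kobyzev, I., Yu, Y., and Brubaker, M. Tails of Lipschitz triangular flows. *ICML*, 2020.
- Jiang, W. and Zhang, C.-H. General maximum likelihood empirical Bayes estimation of normal means. *Annals of Statistics*, 2009.
- Lyons, T. and Zheng, W. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 157–158, 1988.
- Nagaev, S. V. Large deviations of sums of independent random variables. *Annals of Probability*, 1979.
- Pandey, K. et al. Heavy-tailed diffusion models. *ICLR*, 2025.
- Pierret, E. and Galerne, B. Diffusion models for Gaussian distributions: Exact solutions and Wasserstein errors. *ICML*, 2025. arXiv:2405.14250.
- Song, Y. et al. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.
- Tam, E. and Dunson, D. On the statistical capacity of deep generative models. arXiv preprint, 2025.
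- Villani, C. *Optimal Transport: Old and New*. Springer, 2009.
- Yu, Y. and Yu, L. Diffusion models with heavy-tailed targets: Score estimation and sampling guarantees. arXiv:2601.06715, 2026.

## A. Proof of Proposition 1

In the appendices, $\mu=p_{\rm data}$, $\nu=p_{\rm gen}$, and $\varphi_v$ is the density of $\mathcal N(0,vI)$. The radius $R$ is as in Proposition 3.

**Existence.** The function $\rho_v(y)$ is smooth and positive for $v>0$, with
$$s_v(y)=-v^{-1/2}\,\mathbb E[Z\mid X+\sqrt vZ=y],\qquad \rho_v(y)\ge\tfrac12(2\pi v)^{-d/2}e^{-(|y|+R)^2/2v}. \tag{7}$$
As in Jiang and Zhang (2009), Jensen's inequality gives
$$e^{v|s_v(y)|^2/2}\le\mathbb E\big[e^{|Z|^2/2}\mid X+\sqrt vZ=y\big]=\frac{(2\pi v)^{-d/2}}{\rho_v(y)}.$$
So $s_v$ has linear growth, uniformly on each interval $[v_0,\tau]$ with $v_0>0$. Equation (2) therefore has a unique nonexplosive solution.

**Time reversal.** We claim that, under $\mathbb P$ and in increasing time $v\in[v_0,\tau]$,
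$$dY_v=\frac{\eta-1}{2}s_v(Y_v)\,dv+\sqrt\eta\,d\bar W_v,\qquad Y_{v_0}\sim\rho_{v_0}, \tag{8}$$
for a Brownian motion $\bar W$. For $\eta=0$, this follows from the continuity equation $\partial_v\rho_v=\frac12\nabla\cdot(\rho_vs_v)$.

For $\eta>0$, take as reference measure Brownian motion of variance $\eta$ per unit time, with Lebesgue initial measure. This measure is invariant under time reversal. Put $g=\log\rho$ and $a=(1+\eta)/2\eta$. The drifts in (2) and (8) are $\eta a\nabla g$ and $\eta(1-a)\nabla g$, and neither equation explodes. By Girsanov's theorem and Itô's formula, each path law has a density
$$\exp\Big(a\,g_{v_0}(Y_{v_0})+(1-a)\,g_\tau(Y_\tau)-\int_{v_0}^\tau\Psi(v,Y_v)\,dv\Big),$$
where $\Psi$ is, respectively,
$$a\big(-\partial_vg+\tfrac\eta2\Delta g\big)+\tfrac\eta2a^2|\nabla g|^2\qquad\text{and}\qquad(1-a)\big(\partial_vg+\tfrac\eta2\Delta g\big)+\tfrac\eta2(1-a)^2|\nabla g|^2.$$
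Since $\partial_vg=\frac12(\Delta g+|\nabla g|^2)$, both expressions equal $\frac{\eta^2-1}{8\eta}(2\Delta g+|\nabla g|^2)$. The two laws coincide, which proves (8).

**The limit.** As $v_0$ is arbitrary, $Y_v\sim\rho_v$ for all $v>0$. By (7),
$$\mathbb E_{\mathbb P}\int_0^\tau|s_v(Y_v)|\,dv\le2\sqrt{d\tau}.$$
Thus $Y_0$ exists $\mathbb P$-almost surely and has law $\mu$. It exists $\mathbb Q$-almost surely because $\mathbb Q\ll\mathbb P$. ∎

## B. Proofs of Section 3

### B.1. Proposition 2: Displacement

**Case 1: $\eta\ge1$.** Let $I=\int_0^\tau s_v(Y_v)\,dv$. Letting $v_0\to0$ in (2) and (8) gives
$$Y_0-Y_\tau=\tfrac{1+\eta}2I+\sqrt\eta\,W_\tau,\qquad Y_0-Y_\tau=\tfrac{1-\eta}2I+\sqrt\eta\,U,$$
where $U\sim\mathcal N(0,\tau I_d)$ under $\mathbb P$. Eliminating $I$ gives the result.

**Case 2: $\eta<1$.** Here $U=Y_0-Y_\tau$. Put $U_v=Y_v-Y_{v_0}$ and $\gamma_k=\mathbb E|Z|^{2k}$, so that $\gamma_k=(2k+d-2)\gamma_{k-1}$. We prove by induction that $\mathbb E_{\mathbb P}|U_v|^{2k}\le\gamma_kv^k$. The case $k=0$ is trivial.

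By (8) and Itô's formula, the drift of $|U_v|^{2k}$ is at most
$$\eta k(2k+d-2)|U_v|^{2k-2}+(1-\eta)k|U_v|^{2k-1}|s_v(Y_v)|.$$
Young's inequality gives
$$k|U_v|^{2k-1}|s_v|\le\frac{(k-\frac12)|U_v|^{2k}+\frac12|vs_v|^{2k}}{v},$$
and (7) gives $\mathbb E_{\mathbb P}|vs_v(Y_v)|^{2k}\le\gamma_kv^k$. Stop $U_v$ when it leaves a large ball, and let $M(v)$ be the $2k$-th moment of the stopped process. By the induction hypothesis,
$$M(v)\le\int_{v_0}^v\Big[\Big(\eta k+\frac{1-\eta}2\Big)\gamma_ku^{k-1}+(1-\eta)\Big(k-\frac12\Big)\frac{M(u)}u\Big]du.$$
If $M(u)$ is replaced by $\gamma_ku^k$, the integrand becomes $k\gamma_ku^{k-1}$. Grönwall's lemma therefore gives $M(v)\le\gamma_kv^k$. Fatou's lemma removes the stopping, and then allows $v_0\to0$.

In both cases, the exponential bound follows by summing the power series. ∎

### B.2. Proposition 3: Gaussian tails for all data

Write $y=|Y_\tau|$, $w=|W_\tau|$ and $b=|U|$. Define
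$$E=\big(b^2-(y+R)^2-w^2\big)_+,\qquad w'=\sqrt{w^2+E},\qquad J=\frac{y^2}c+\frac{w'^2}\tau.$$
Then $b\le\sqrt{(y+R)^2+w'^2}\le R+\sqrt{y^2+w'^2}$. By Proposition 2 and homogeneity in (4),
$$|Y_0|\le a_+R+y+a_-w'+a_+\sqrt{y^2+w'^2}\le a_+R+\sqrt{\Gamma_\eta J}.$$
It suffices to bound $\mathbb E_{\mathbb Q}e^{\theta J/2}$.

Under $\mathbb Q$, the variable $y^2/c+w^2/\tau$ is chi-squared with $2d$ degrees of freedom. Hence the event $\{E=0\}$ contributes at most $(1-\theta)^{-d}$.

Next, put $H=(y+R)^2/2\tau-y^2/2c$. By (7),
$$\frac{d\mathbb Q}{d\mathbb P}\le2(\tau/c)^{d/2}e^H.$$
On $\{E>0\}$, we have $J/2=b^2/2\tau-H$ and $y\le b-R$. Since $c>\tau$, $H$ is increasing in $y$, so
$$H\le\frac{b^2}{2\tau}-\frac{(b-R)^2}{2c}\le\frac{b^2}{2\tau}-\frac{b^2}{4c}+\frac{R^2}{2c}.$$
Using Proposition 2 in the last step, we obtain
$$\begin{aligned}
\mathbb E_{\mathbb Q}\big[e^{\theta J/2};E>0\big]
&\le2(\tau/c)^{d/2}\,\mathbb E_{\mathbb P}\big[e^{\theta b^2/2\tau+(1-\theta)H};E>0\big]\\
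&\le2(\tau/c)^{d/2}e^{R^2/2c}\,\mathbb E_{\mathbb P}\exp\Big(\Big(1-\frac{(1-\theta)\tau}{2c}\Big)\frac{b^2}{2\tau}\Big)\\
&\le2e^{R^2/2c}\Big(\frac2{1-\theta}\Big)^{d/2}.
\end{aligned}$$
Adding the two contributions proves (6). Markov's inequality then gives $\sigma_\infty^2(\nu)\le\Gamma_\eta/\theta$, and we let $\theta\to1$. ∎

### B.3. Proposition 4: Optimality

It suffices to treat $d=1$. Indeed, for data supported on the first coordinate axis, the first coordinate of (2) is the one-dimensional sampler.

**A barrier.** Let $\ell$ be continuous on $[0,\tau]$ and $C^1$ on $(0,\tau]$, and let $b\ge0$. Suppose that
$$\frac{1+\eta}2s_v(x)+\sqrt\eta\,b>-\ell'(v)\qquad\text{whenever }0<v\le\tau\text{ and }|x-\ell(v)|\le1. \tag{9}$$
We claim that, for some $C(\eta,\tau)>0$,
$$\nu\big([\ell(0)-1,\infty)\big)\ge C(\eta,\tau)\,e^{-b^2\tau/2}\,\mathbb Q\big(Y_\tau>\ell(\tau)\big). \tag{10}$$

Put $\xi_v=\sqrt\eta\,(W_{\tau-v}-b(\tau-v))$, and consider the event where $Y_\tau>\ell(\tau)$ and $\sup|\xi|\le1$. The function $h(v)=Y_v-\xi_v-\ell(v)$ is $C^1$ on $(0,\tau]$ and positive at $\tau$. By (9), $h'<0$ at each of its zeros, which is impossible at the largest zero. So $h>0$ on $(0,\tau]$, and $Y_0\ge\ell(0)-1$.

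By the Cameron–Martin formula and symmetry, $\sup|\xi|\le1$ has probability at least $e^{-b^2\tau/2}\Pr(\sqrt\eta\sup_{[0,\tau]}|W|\le1)$. Independence of $W$ and $Y_\tau$ proves (10).

In both cases below, $L_n=n!$, $\delta_n=n^{-1/2}$, and the weights $m_n\propto e^{-L_n}$ sum to one. Both distributions have finite moments of all orders. We take $n$ large and abbreviate $L=L_n$ and $\delta=\delta_n$.

**Case 1: $\eta\le1$.** Let $\mu$ give mass $m_n$ to the point $L_n$. Take $b=0$ and
$$\ell(v)=L\big[1-\delta-(\tfrac12-2\delta)\sqrt{v/\tau}\big].$$
If $|x-\ell(v)|\le1$, then $x\ge(\frac12+\delta)L-1$, so
$$(x-L/n)^2-(L-x)^2=(L-L/n)(2x-L-L/n)\ge\delta L^2.$$
Given $X+\sqrt vZ=x$, the atoms below $L$ thus have probability at most $m_n^{-1}e^{-\delta L^2/2\tau}\le1/L$. The conditional mean of $X$ is then at least $L-1$, and
$$\frac{1+\eta}2s_v(x)\ge\frac{L-2-\ell(v)}{2v}>\frac{(1-\delta)L-\ell(v)}{2v}=-\ell'(v).$$
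By (10), the mass of $\nu$ beyond $(1-o(1))L$ is at least $\exp(-L^2/8c-o(L^2))$. Hence $\sigma_\infty^2(\nu)\ge4c$.

**Case 2: $\eta>1$.** Let $(y,w)$ attain the maximum in (4). We have $y>0$, since moving along the ellipse from $y=0$ increases the objective to first order. Set
$$k=\frac{\sqrt{y^2+w^2}-w}{\sqrt\eta\,\tau},\qquad V=\frac{1+\eta}2k+\frac{\sqrt\eta\,w}\tau.$$
Direct substitution gives
$$V>k>0,\qquad y+V\tau=\sqrt{\Gamma_\eta},\qquad\tau^2(2kV-k^2)=y^2. \tag{11}$$
Define
$$\ell_j(v)=L_j\big[y+\delta_j+V(\tau-v)\big],\qquad z_j=\ell_j(0)+2,\qquad\lambda_j=kL_j+2.$$
Let $\mu=\sum_jm_j\mu_j$, where $\mu_j$ has density $\lambda_je^{\lambda_j(x-z_j)}\mathbf 1_{x\le z_j}$. With $\Phi$ the standard normal distribution function,
$$(\mu_j*\varphi_v)(x)=\lambda_je^{\lambda_j(x-z_j)+\lambda_j^2v/2}\ \Phi\Big(\frac{z_j-x-\lambda_jv}{\sqrt v}\Big). \tag{12}$$
If $z_j-x-\lambda_jv\ge1$, the logarithmic derivative of (12) in $x$ is at least $\lambda_j-1$, because $t\Phi'(t)/\Phi(t)\le1$ for $t\ge0$.

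Fix $x$ with $|x-\ell_n(v)|\le1$. Write $\rho_v=\rho^-+\rho^+$, where the two terms collect the indices $j<n$ and $j\ge n$. All the following estimates are uniform in $x$ and $v$.

For $j\ge n$, we have $x\le\ell_j(v)+1$, and so
$$z_j-x-\lambda_jv\ge1+\big(L_j(V-k)-2\big)v\ge1.$$
Therefore $\partial_x\rho^+\ge(kL+1)\rho^+$. Keeping only the term $j=n$, and using $z_n-x\le LVv+3$ and (11), we also get
$$\rho^+\ge\exp\big(-L^2y^2/2\tau-O(L)\big).$$

The components with $j<n$ are supported to the left of a point of size $O(L/n)$. Their distance from $x$ is thus at least $L(y+\delta/2)$. For large $t$, both $\varphi_v(t)$ and $|\varphi_v'(t)|$ decrease in $t$ and increase in $v\in(0,\tau]$. It follows that
$$\rho^-+|\partial_x\rho^-|\le\exp\big(-L^2(y+\delta/2)^2/2\tau+O(\log L)\big)=o(\rho^+/L).$$

These estimates give $s_v(x)>kL$. By the definition of $V$, condition (9) holds with $\ell=\ell_n$ and $b=Lw/\tau$. By (10),
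$$\nu\big(x>\sqrt{\Gamma_\eta}\,L\big)\ge\exp\Big(-\frac{L^2}2\Big(\frac{y^2}c+\frac{w^2}\tau\Big)-o(L^2)\Big)=e^{-L^2/2-o(L^2)}.$$
Hence $\sigma_\infty^2(\nu)\ge\Gamma_\eta$. In both cases, Proposition 3 gives the reverse inequality. ∎

## C. Proofs of Section 4

Write $r=r_T$, $f=\bar F(r)$ and $\rho=\rho_\tau$. All limits are as $c\to\infty$, and $\sqrt c=o(r)$. We use the following standard properties of regular variation (Bingham et al., 1987, Chapter 1), valid for $u>0$ and $0<m<\alpha$:
$$\bar F(ur)\sim u^{-\alpha}f,\qquad f=c^{-\alpha/2+o(1)},\qquad\mathbb E\big[|X|^m;|X|>r\big]\sim\frac\alpha{\alpha-m}r^mf.$$
In particular, $\mathbb E|X|^m<\infty$. For fixed $u>1$, Gaussian tail estimates give
$$\mathbb E\big[1+|Z|;\ \sqrt c\,|Z|>ur\big]=c^{-\alpha u^2/2+o(1)}=o(f). \tag{13}$$
Splitting according to whether $|X|>(u-1)r/2$, and using independence, we deduce
$$\mathbb E\big[1+|Z|;\ |X|+\sqrt\tau|Z|>ur\big]=O(f). \tag{14}$$

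### C.1. Proposition 5: Shape of the generated tail

We compare $\mathbb Q$ with the restriction of $\mathbb P$ to $H=\{|Y_0|\le r\}$. Put
$$D=\Big|\frac{d\mathbb Q}{d\mathbb P}-\mathbf 1_H\Big|.$$
Fix $0<\delta<1/4$ and let $G=\{|Y_\tau|\le(1+\delta)r\}$. Below, $C$ denotes constants depending only on $\alpha$.

**Step 1: The bulk of the data produces $q$.** For $0<\kappa<1$, write $\rho=\rho^{\rm near}+\rho^{\rm far}$, according to whether $|X|\le\kappa r$. We show that for a suitable fixed $\kappa$ there is $\zeta=\zeta(c)\to0$ such that
$$|q-\rho^{\rm near}|\le\zeta\rho\qquad\text{on }\{|y|\le2r\}. \tag{15}$$
If $\mu$ is centered and $1\le p<\alpha<p+2$, we also obtain $\zeta=o(r^pf)$.

On this ball, $q/\varphi_\tau=1+O(c^{-1}\log c)$, and
$$\frac{\rho^{\rm near}(y)}{\varphi_\tau(y)}=\int_{|x|\le\kappa r}e^h\,d\mu,\qquad h=\frac{y\cdot x-|x|^2/2}\tau,\qquad|h|\le\frac{3r|x|}\tau.$$
For $0<m<\alpha$, it follows that
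$$\int_{|x|\le\kappa r}|h|^me^{|h|}\,d\mu\le c^{-m/2+3\kappa\alpha+o(1)}.$$
In general, choose $m<\min(\alpha,1)$ and use $|e^h-1|\le|h|^me^{|h|}$.

Under the additional hypotheses, choose instead $\max(1,\alpha-p)<m<\min(\alpha,2)$ and use $|e^h-1-h|\le|h|^me^{|h|}$. Centering controls the linear term:
$$\Big|\int_{|x|\le\kappa r}h\,d\mu\Big|\le\frac{2r}\tau\int_{|x|>\kappa r}|x|\,d\mu+\frac1{2\tau}\int_{|x|\le\kappa r}|x|^2\,d\mu=O\Big(\frac{r^{2-m}}\tau\Big).$$

In both cases the missing mass $\bar F(\kappa r)$ is negligible, and
$$|\rho^{\rm near}/q-1|\le c^{-m/2+3\kappa\alpha+o(1)}.$$
Since $r^pf=c^{-(\alpha-p)/2+o(1)}$, a small enough $\kappa$ proves both claims.

**Step 2: The density ratio.** By (15),
$$D\le\zeta+e_1(Y_\tau)+e_2(Y_\tau)+\mathbf 1_{G\triangle H}, \tag{16}$$
where
$$e_1=\frac{\rho^{\rm far}}\rho\mathbf 1_{|y|\le(1-\delta)r},\qquad e_2=\frac{\rho^{\rm far}}\rho\mathbf 1_{||y|-r|\le\delta r}+\frac q\rho\mathbf 1_{|y|>(1+\delta)r}.$$
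We have $\rho^{\rm far}\le(2\pi\tau)^{-d/2}\bar F(\kappa r)$ everywhere. For $|y|\le(1-\delta)r$ and large $c$, (15) gives
$$\rho\ge q/2\ge\tfrac12(2\pi c)^{-d/2}c^{-\alpha(1-\delta)^2/2}.$$
Therefore
$$\sup e_1\to0,\qquad\mathbb E_{\mathbb P}\,e_1(Y_\tau)\le\bar F(\kappa r)=O(f). \tag{17}$$
Moreover, by (13),
$$\begin{aligned}
\mathbb E_{\mathbb P}\,e_2(Y_\tau)&\le\bar F((1-2\delta)r)-\bar F((1+2\delta)r)+\bar F(\kappa r)\Pr(\sqrt\tau|Z|\ge\delta r)+o(f)\\
&\le(C\delta+o(1))f.
\end{aligned} \tag{18}$$

**Step 3: Trajectories that start far away stay far away.** Let
$$A=\int_0^\tau|s_v(Y_v)|\,\mathbf 1_{|Y_v|>(1+\delta/2)r}\,dv.$$
By (7), conditional Jensen and (14), we have $\mathbb E_{\mathbb P}A=O(\sqrt\tau f)$ and $\mathbb P(G^c)=O(f)$.

On $G^c\cap H$, the trajectory travels at least $\delta r/2$ before it first meets the sphere of radius $(1+\delta/2)r$. On this event, (2) implies
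$$\frac{1+\eta}2A+\sqrt\eta\sup_{[0,\tau]}|W|\ge\frac{\delta r}2.$$
Markov's inequality for $A$ and the independence of $W$ and $G$ give
$$\mathbb P(G^c\cap H)\le O(\sqrt\tau f/r)+o(1)\,\mathbb P(G^c)=o(f).$$
Also, $\mathbb P(H^c)=f$ and
$$\mathbb P(G^c)\ge\bar F((1+2\delta)r)\Pr(\sqrt\tau|Z|\le\delta r)\ge(1-C\delta-o(1))f.$$
Consequently,
$$\mathbb P(G\triangle H)=2\,\mathbb P(G^c\cap H)+\mathbb P(H^c)-\mathbb P(G^c)\le(C\delta+o(1))f. \tag{19}$$

**Step 4: Conclusion.** For fixed $u>0$, Equations (16)–(19) give
$$\mathbb E_{\mathbb P}\big[D;|Y_0|>ur\big]\le(\zeta+\sup e_1)\bar F(ur)+(C\delta+o(1))f.$$
The left-hand side does not depend on $\delta$, so
$$\mathbb E_{\mathbb P}\big[D;|Y_0|>ur\big]=o(f). \tag{20}$$
By the definition of $D$, this yields $\nu(|x|>ur)=(\bar F(ur)-f)_++o(f)$. Dividing by $\bar F(ur)\sim u^{-\alpha}f$ completes the proof. ∎

### C.2. Proposition 6: Wasserstein error

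**Lower bound.** Let $N_\mu(t)=\inf\{z\ge0:\mu(|x|>z)\le t\}$, and define $N_\nu$ in the same way. Regular variation and Proposition 5 give, for every $t>0$,
$$N_\mu(ft)/r\to t^{-1/\alpha},\qquad N_\nu(ft)/r\to(1+t)^{-1/\alpha}.$$
The norm is $1$-Lipschitz, so the quantile formula on the line gives
$$\mathbf W_p(\nu,\mu)^p\ge f\int_0^{1/f}|N_\mu(ft)-N_\nu(ft)|^p\,dt.$$
Fatou's lemma proves the lower bound.

**Upper bound.** Assume that $\mu$ is centered and $\alpha<p+2$. Let $\mu^{\rm cut}$ be the law of $X\mathbf 1_{|X|\le r}$. We first show that
$$\mathbb E_{\mathbb P}\big[|Y_0|^pD\big]=o(r^pf). \tag{21}$$
Fix $0<u<1$, put $K=4a_+$, and split the expectation into three parts.

- On $\{|Y_0|\le ur\}$, use (16)–(19) with $\delta=1/8$. The contribution is at most $\zeta\,\mathbb E|X|^p+u^p\,O(r^pf)$, with an implied constant independent of $u$. By Step 1, $\zeta=o(r^pf)$.
- On $\{ur<|Y_0|\le Kr\}$, the contribution is $o(r^pf)$ by (20).
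- On $\{|Y_0|>Kr\}$, we have $D=d\mathbb Q/d\mathbb P$, so the contribution is $\int_{|x|>Kr}|x|^p\,d\nu$. By (5) and (6) with $\theta=1/2$, we have $\nu(|x|>a_+R+t)=O(e^{-t^2/K^2c})$, uniformly in $t\ge0$ and $c$. The contribution is thus at most $r^pc^{-\alpha+o(1)}=o(r^pf)$.

Letting $u\to0$ proves (21). The weighted total variation bound of Villani (2009, Theorem 6.15) now gives
$$\mathbf W_p(\nu,\mu^{\rm cut})^p\le2^{p-1}\int|x|^p\,d|\nu-\mu^{\rm cut}|\le2^{p-1}\,\mathbb E_{\mathbb P}\big[|Y_0|^pD\big]=o(r^pf). \tag{22}$$

It remains to compare $\mu$ and $\mu^{\rm cut}$. Fix $0<u<1$ and put $M=u^{-\alpha}$. Leave the common mass $\mu|_{\{|x|\le ur\}}$ in place. The remaining mass is $\bar F(ur)\sim Mf$.

Given $|X|>ur$, the variable $X/r$ converges in law to $S^{-1/\alpha}\Theta$, where $S$ is uniform on $(0,M)$ and independent of $\Theta$. The $p$-th moments converge too, so the convergence holds in $\mathbf W_p$. Under the same conditioning, the bounded variable $X\mathbf 1_{|X|\le r}/r$ converges in $\mathbf W_p$ to $S^{-1/\alpha}\mathbf 1_{S\ge1}\Theta$. This last variable has the same law as $(1+S)^{-1/\alpha}\mathbf 1_{S<M-1}\Theta$. Coupling the two limits through $(S,\Theta)$ yields
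$$\limsup\frac{\mathbf W_p(\mu,\mu^{\rm cut})^p}{r^pf}\le\int_0^{M-1}\big(t^{-1/\alpha}-(1+t)^{-1/\alpha}\big)^p\,dt+\int_{M-1}^Mt^{-p/\alpha}\,dt.$$
As $u\to0$, the right-hand side tends to $C_{\alpha,p}$. Together with (22) and the triangle inequality, this gives the matching upper bound. ∎
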